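# The complexity of low-rank approximation under alpha-beta divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank models are often fitted with a divergence other than the squared Euclidean distance. This work classifies the computational complexity of these fits for every fixed rank, every non-Euclidean alpha-beta divergence with rational hyperparameters, and non-negative, real or complex factors. At every rank $r\ge2$ the problem is strongly NP-hard. This covers non-negative matrix factorization with the Kullback-Leibler and Itakura-Saito divergences, and hence maximum likelihood for probabilistic latent semantic analysis with two topics. At rank one, under the randomized exponential time hypothesis, the non-negative problem is tractable exactly when $|\alpha|\ge|\beta|$. The real and complex problems are tractable only when entrywise inversion turns them into least squares.

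## I. Introduction

The best low-rank approximation of a matrix in squared error is given by the singular value decomposition (SVD) [1]. Many applications call for other losses. Non-negative matrix factorization (NMF) with the Kullback-Leibler (KL) divergence [2] is equivalent to maximum likelihood in probabilistic latent semantic analysis (pLSA) [3], [4], and the Itakura-Saito (IS) divergence is standard in audio [5]. Both belong to the alpha-beta family [6], which was extended to real and complex arguments in [7].

Exact NMF is NP-hard when the rank is part of the input [8], and this transfers to every divergence. For a fixed rank, however, exact NMF takes polynomial time [9], so that argument gives nothing. Hardness at fixed rank is known for weighted least squares [10] and the $\ell_1$ norm [11]. Vandaele recently proved it for Euclidean NMF of rank two [12], and [13] studies entrywise power factorizations, which are related to the diagonal $\alpha=\beta$. The hardness result for two-topic models in [14] concerns a different likelihood, in which the topic proportions are integrated against a Dirichlet prior. To our knowledge, no hardness result was available for KL or IS factorization at any fixed rank, or for rank-one NMF with any beta divergence.

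We settle these questions. For ranks $r\ge2$, we create a tie in the SVD and let the cubic term of the divergence break it. A related tie-breaking idea appears in [15] for robust subspace approximation. For signed data of rank one, we control the modulus and phase terms of the divergence separately. For non-negative data, the main difficulty is a hypercontractive norm of a positive matrix. The algorithm of [16] does not cover these norms, and the lower bounds of [17], [18] use signed matrices. We obtain a lower bound from Gaussian Gram matrices.

## II. Notation

The all-ones matrix is $J$, the Frobenius norm is $\|\cdot\|_F$, and the $\ell_p\to\ell_q$ operator norm is $\|\cdot\|_{p\to q}$. The power $x^{(\gamma)}=|x|^{\gamma-1}x$ acts entrywise and preserves rank one.

The rank $r$ and the rational hyperparameters $\alpha,\beta$ are fixed, and $s=\alpha+\beta$. Constants may depend on them. In a reduction, $O^*(\cdot)$ also hides a factor polynomial in the size of the combinatorial instance, but independent of the accuracy parameters.

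For a graph $G$ with adjacency matrix $A_G$ and clique number $\omega$, the Motzkin-Straus theorem [19] states that, over probability vectors $\mu$,

$$\max_\mu \mu^TA_G\mu=1-1/\omega,\qquad \min_\mu\mu^T(J-A_G)\mu=1/\omega. \tag{1}$$

All graphs are assumed to have an edge.

The randomized exponential time hypothesis (rETH, see [20]) asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $n$ variables in time $O(2^{cn})$.

## III. Classification of the approximation problems

We first recall the divergence and the tractable cases, and then state the lower bounds.

### A. The divergence and the approximation problem

For non-zero $x,y\in\mathbb C$, write $y/x=e^{t+\mathrm i\phi}$. The alpha-beta divergence [6], [7] is the sum of a modulus term and an angular term,

$$D(x,y)=|x|^s\left[f(t)+e^{\beta t}(1-\cos\phi)\right],\qquad f(t)=\int_0^t e^{\beta\tau}\,\frac{e^{\alpha\tau}-1}{\alpha}\,d\tau, \tag{2}$$

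where the fraction means $\tau$ if $\alpha=0$. When $x,y>0$ and $\alpha\beta s\ne0$, this equals

$$\frac{x^s}{\beta s}+\frac{y^s}{\alpha s}-\frac{x^\alpha y^\beta}{\alpha\beta}.$$

It extends continuously to $y=0$, possibly with value $+\infty$. The pair $(1,1)$ gives $\frac12|x-y|^2$, and $(1,\tilde\beta-1)$ gives the beta divergence of index $\tilde\beta$.

**Definition 1.** Let $\mathbb K\in\{\mathbb R_+,\mathbb R,\mathbb C\}$. For $X\in\mathbb K^{M\times N}$ with non-zero rational entries (Gaussian rational over $\mathbb C$), put $D(X,Y)=\sum_{ij}D(x_{ij},y_{ij})$ and

$$\mathrm{OPT}_r(X)=\inf\{D(X,WH): W\in\mathbb K^{M\times r},\ H\in\mathbb K^{r\times N}\}.$$

The problem is *tractable* if $\mathrm{OPT}_r(X)$ can be computed within $\epsilon\sum_{ij}|x_{ij}|^s$ in time polynomial in $1/\epsilon$ and the length of the input. Hardness always refers to this task.

Replacing $(x,y)$ by $(1/x,1/y)$ exchanges $(\alpha,\beta)$ with $(-\alpha,-\beta)$ [7]. This *inversion* preserves rank one, so the two rank-one problems are equivalent.

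Since $f'$ has the sign of $t$, $f''(0)=1$, and $|f'(t)|\ge ce^{\beta t}$ for $|t|\ge1$, there are constants $c,c'>0$ such that

$$D(x,y)\ge c\min\{1,|x-y|^2\}\quad(\tfrac12\le x\le2),\qquad e^{\beta t}\le c'(1+f(t)). \tag{3}$$

### B. The tractable cases

Suppose that $\alpha,\beta>0$, and that either $\mathbb K=\mathbb R_+$ or $\alpha\beta=1$. Introduce the conjugate exponents $p=s/\beta$ and $q=s/\alpha$. With $a=x^{(\alpha)}$ and $b=y^{(\beta)}$,

$$\alpha\beta\, D(x,y)=|a|^q/q+|b|^p/p-\mathrm{Re}(a\bar b).$$

Write $Y^{(\beta)}=\tau uv^H$ with $\|u\|_p=\|v\|_p=1$. Minimizing over $\tau$, and then over $u$ and $v$, gives

$$\mathrm{OPT}_1(X)=\frac1{\alpha\beta q}\Big(\sum_{ij}|a_{ij}|^q-\|A\|_{p\to q}^q\Big),\qquad A=X^{(\alpha)}. \tag{4}$$

The next statement collects consequences of known results.

**Proposition 1.** *The rank-one problem is tractable over $\mathbb R_+$ if $|\alpha|\ge|\beta|$, and over $\mathbb R$ and $\mathbb C$ if $(\alpha,\beta)=\pm(1,1)$.*

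*Proof.* The second claim follows from the SVD and inversion. For the first, suppose $\alpha\beta>0$. After inversion if needed, (4) holds with $q\le p$, and these norms of non-negative matrices have a fully polynomial approximation scheme [16].

Now suppose $\alpha\beta\le0$. Then $f''=(se^{st}-\beta e^{\beta t})/\alpha>0$, or $f''=1$ if $\alpha=\beta=0$. Hence $D(X,uv^T)$ is convex in $(\log u,\log v)$. For fixed $v$, the best $u_i$ is the $\alpha$-power mean of the $x_{ij}/v_j$ with weights $v_j^s$. Optimizing $u$ and then $v$ therefore places every $u_iv_j$ in $[x_{\min}^2/x_{\max},\,x_{\max}^2/x_{\min}]$. The ellipsoid method [21] applies on this region, after fixing $u_1=1$. ∎

### C. Ranks two and higher

Expand (2) using $f(t)=t^2/2+(\alpha+2\beta)t^3/6+O(t^4)$. For small real $z$ and complex $w=a+\mathrm ib$,

$$D(1+z,1+w)=\tfrac12|w-z|^2+C(z,w)+O\big((|z|+|w|)^4\big), \tag{5}$$

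where

$$C(z,w)=\tfrac{2\alpha+\beta-3}{6}z^3+\tfrac{1-\alpha}{2}z^2a+\tfrac{1-\beta}{2}za^2+\tfrac{\alpha-1}{2}zb^2+\tfrac{\alpha+2\beta-3}{6}a^3+\tfrac{\beta-1}{2}ab^2. \tag{6}$$

This cubic vanishes identically only at $(1,1)$. At every other point it can encode a clique problem.

**Theorem 1.** *Let $(\alpha,\beta)\ne(1,1)$ and $r\ge2$. Over each of $\mathbb R_+$, $\mathbb R$ and $\mathbb C$, the problem is NP-hard, even when the entries of $X$ are positive integers of polynomial magnitude.*

The proof is in Appendix A.

For a table of counts with total $n$, the largest log-likelihood of a pLSA model with $r$ topics equals $\sum x_{ij}\log(x_{ij}/n)-\mathrm{OPT}_r(X)$ at $(\alpha,\beta)=(1,0)$. Computing it to inverse polynomial accuracy is therefore NP-hard with two topics and a corpus of polynomial length.

### D. Rank one

**Theorem 2.** *Let $r=1$ and $\mathbb K\in\{\mathbb R,\mathbb C\}$. The problem is NP-hard if $\alpha\beta\ne1$. It is NP-hard under randomized reductions if $\alpha\beta=1$ and $\alpha\ne\pm1$.*

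**Theorem 3.** *Let $r=1$, $\mathbb K=\mathbb R_+$ and $|\alpha|<|\beta|$. The problem is NP-hard if $\alpha\beta\le0$. If $\alpha\beta>0$, it is not tractable unless rETH fails.*

The proofs are in Appendices B to D.

The product $\alpha\beta$ determines how a block of data with balanced signs acts on the fit. For $\alpha\beta<1$, the block fixes a positive modulus and leaves the phase free, which allows Boolean variables to be encoded. For $\alpha\beta>1$, it drives the modulus to zero, which allows entries to be forbidden.

### E. Summary and special cases

**Corollary 1.** *Assume rETH, and let $(\alpha,\beta)\ne(1,1)$. The problem is tractable if and only if $r=1$ and either $(\alpha,\beta)=(-1,-1)$, or $\mathbb K=\mathbb R_+$ and $|\alpha|\ge|\beta|$.*

**Table I. Special cases**

| Divergence | $(\alpha,\beta)$ | $r=1$, $\mathbb R_+$ | $r=1$, $\mathbb R$ or $\mathbb C$ | $r\ge2$ |
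|---|---|---|---|---|
| KL | $(1,0)$ | tractable | NP-hard | NP-hard |
| Dual KL | $(0,1)$ | NP-hard | NP-hard | NP-hard |
| IS | $(1,-1)$ | tractable | NP-hard | NP-hard |
| Hellinger | $(\frac12,\frac12)$ | tractable | NP-hard | NP-hard |
| Pearson $\chi^2$ | $(2,-1)$ | tractable | NP-hard | NP-hard |
| Neyman $\chi^2$ | $(-1,2)$ | NP-hard | NP-hard | NP-hard |
| Beta, $\tilde\beta<0$ | $(1,\tilde\beta-1)$ | NP-hard | NP-hard | NP-hard |
| Beta, $0\le\tilde\beta<2$ | $(1,\tilde\beta-1)$ | tractable | NP-hard | NP-hard |
| Beta, $\tilde\beta>2$ | $(1,\tilde\beta-1)$ | hard under rETH | NP-hard | NP-hard |

At the excluded Euclidean point, the SVD solves the real, complex and rank-one problems, and rank-two NMF is treated in [12].

Our gaps are inverse polynomial. They exclude fully polynomial approximation schemes, but not constant-factor approximations. We do not claim NP-hardness in the last case of Theorem 3.

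## Appendix A. Breaking a tie in the SVD

**Lemma 1.** *Suppose that the first $r-1$ singular values of $X$ are at least $2\sigma>0$, that the $r$-th equals $\sigma$, and that each later one equals $\sigma$ or is at most $\sigma/2$. Let $P_0$ project onto the first $r-1$ left singular vectors. If $\operatorname{rank}Y\le r$ and $\|X-Y\|_F^2$ exceeds its minimum by $\delta$, then*

$$\|Y-(P_0+uu^H)X\|_F\le4\sqrt\delta$$

*for some unit left singular vector $u$ associated with $\sigma$.*

*Proof.* Let $P$ be an orthogonal projector of rank $r$ with $PY=Y$. Then $\|X-Y\|_F^2=\|X-PX\|_F^2+\|PX-Y\|_F^2$. Thus $\|PX-Y\|_F^2\le\delta$, and $PX$ also has excess at most $\delta$.

Take a complete left singular basis $(u_i)$ and put $t_i=\|Pu_i\|^2$. Since $\sum t_i=r$, the excess of $PX$ equals

$$\sum_{i<r}(\sigma_i^2-\sigma^2)(1-t_i)+\sum_{\sigma_i<\sigma}(\sigma^2-\sigma_i^2)t_i.$$

Hence $e_1=\sum_{i<r}\sigma_i^2(1-t_i)$ and $e_2=\sigma^2\sum_{\sigma_i<\sigma}t_i$ satisfy $e_1+e_2\le4\delta/3$.

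Choose a unit vector $g$ with $Pg=g$ and $P_0g=0$. Its component along singular values below $\sigma$ has squared norm at most $e_2/\sigma^2$. Some admissible $u$ therefore has $\|u-g\|^2\le2e_2/\sigma^2$. For $P'=P_0+uu^H$,

$$\|P-P'\|_F^2=2\sum_{i<r}(1-t_i)+2\|(I-P)u\|^2\le(e_1/2+4e_2)/\sigma^2.$$

It follows that $\|(P-P')X\|_F^2\le e_1+\sigma^2\|P-P'\|_F^2\le16\delta/3$. The triangle inequality finishes the proof. ∎

**The perturbation.** Let $Z$ be an integer matrix whose dimensions and entries are $O^*(1)$ and whose row and column sums vanish. Assume that its largest singular value $\sigma$ is a positive integer, and that all smaller ones are at most $\sigma/2$. On the set of its best complex rank-one approximations $Q=uu^HZ$, define

$$\Phi(Q)=\sum_{ij}C(Z_{ij},Q_{ij}).$$

Assume also that a real $Q_*$ minimizes $\Phi$.

Let $E$ be the direct sum of $r-2$ copies of $\sigma\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, and set

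$$X=J+\epsilon(Z\oplus E),\qquad Y_Q=J+\epsilon(Q\oplus E).$$

We claim that, for all three choices of $\mathbb K$ and all $\epsilon$ below an inverse polynomial,

$$\mathrm{OPT}_r(X)=\tfrac12\epsilon^2(\|Z\|_F^2-\sigma^2)+\epsilon^3\Phi(Q_*)+O^*(\epsilon^{7/2}). \tag{7}$$

For the upper bound, (5) and $C(z,z)=0$ show that $Y_{Q_*}$ has this value. It also has non-negative factors. Write $Q_*\oplus E=UV^T$ with $r-1$ columns and entries $O^*(1)$. Choose $R\in\mathbb R^{(r-1)\times r}$ with $RR^T=I$ and $R\mathbf1=0$. Then

$$Y_{Q_*}=(J+\sqrt\epsilon\,UR)(J/r+\sqrt\epsilon\,R^TV^T),$$

and both factors are positive for small $\epsilon$.

For the lower bound, let $Y$ be complex, of rank at most $r$, and at least as good as $Y_{Q_*}$. By (3), $\|Y-X\|_F=O^*(\epsilon)$. By (5), its Euclidean excess is then $O^*(\epsilon^3)$.

The singular spaces of $J$, $Z$ and $E$ are mutually orthogonal, so Lemma 1 applies with $\epsilon\sigma$ in place of $\sigma$. It gives a $Q$ with $\|Y-Y_Q\|_F=O^*(\epsilon^{3/2})$. Replacing $Y$ by $Y_Q$ does not increase the quadratic term of (5), and it changes the cubic term by $O^*(\epsilon^{7/2})$. This proves (7).

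It remains to construct $Z$ from a graph $G$ with $n$ vertices.

**The case $\beta\ne1$.** Choose a sign $\varsigma$ with $\varsigma(s-2)\ge0$. Put $B=\varsigma A_G$ if $\varsigma(1-\beta)<0$, and $B=\varsigma(J-A_G)$ otherwise. With $\lambda=6n^2$, define

$$Z=\lambda E_-E_-^T+E_+BE_+^T,\qquad E_-=\begin{pmatrix}I\\-I\\0\end{pmatrix},\qquad E_+=\begin{pmatrix}I\\I\\-2\mathbf1^T\end{pmatrix}.$$

The ranges of $E_-$ and $E_+$ are orthogonal to each other and to $\mathbf1$. The second summand has spectral norm at most $n(4n+2)\le\lambda$. Thus $\sigma=2\lambda$, and the best approximations are $Q=\lambda E_-ww^HE_-^T$ with $\|w\|=1$.

Sum (6) over the four $n\times n$ blocks. The terms $a^3$ and $ab^2$ cancel. The term $z^2a$ contributes a multiple of $\sum_iB_{ii}|w_i|^2$, which is constant because $B$ has constant diagonal. The last row and column contribute a constant. Hence

$$\Phi(Q)=\text{const}+2\lambda^2\sum_{ij}B_{ij}\left[(1-\beta)|w_i|^2|w_j|^2+(s-2)\big(\mathrm{Im}\,w_i\bar w_j\big)^2\right].$$

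The part containing imaginary components is non-negative, and it vanishes for real $w$. By (1), a real $w$ is optimal, and the minimum is a computable constant plus $2\lambda^2|1-\beta|/\omega$.

**The case $\beta=1$, $\alpha\ne1$.** Take one coordinate for each vertex, one for each edge, and three more, denoted $1',2',3'$.

Given a family of triples of coordinates, form a matrix as follows. For each triple $\{i,j,k\}$, include the four rows $\pm e_i\pm e_j\pm e_k$ with an even number of minus signs. Then add pairs of rows $e_i,-e_i$ until every column has squared norm $\sigma=4|E(G)|$. The columns are orthogonal and have zero sum. The sum of the third tensor powers of the rows equals $4$ at the permutations of each triple and vanishes elsewhere.

Let $\Xi$ and $T$ be the matrix and tensor for the triples $\{i,j,ij\}$, where $ij\in E(G)$. Let $\Theta$ and $T'$ be those for the single triple $\{1',2',3'\}$. Choose a sign with $\varsigma(\alpha-1)<0$, and put $Z=\varsigma\Xi\Theta^T$. Its non-zero singular values all equal $\sigma$, and $Q=\varsigma\Xi ww^H\Theta^T$ with $\|w\|=1$.

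For real matrices $M_1,M_2,M_3$,

$$\sum_{k,l}\prod_{h=1}^3(\Xi M_h\Theta^T)_{kl}=\sum T_{abc}T'_{a'b'c'}(M_1)_{aa'}(M_2)_{bb'}(M_3)_{cc'}.$$

This vanishes if some $M_h=I$, because $T$ and $T'$ use disjoint coordinates. All terms of (6) containing $z$ therefore disappear.

Only $a^3$ remains, with every $M_h=\mathrm{Re}(ww^H)$. Both tensors are non-negative, so an optimal $w$ can be taken real and non-negative. Thus

$$\min\Phi=-96|\alpha-1|\max_{w}\ w_{1'}w_{2'}w_{3'}\sum_{ij\in E(G)}w_iw_jw_{ij}=-\frac89|\alpha-1|\sqrt{\frac{1-1/\omega}{2}}.$$

For the last step, argue as in [22]. Cauchy-Schwarz and (1) show that the largest value of the sum is $\|w_V\|^2\|w_E\|\sqrt{(1-1/\omega)/2}$, where $w_V$ and $w_E$ are the vertex and edge parts. The largest value of $\|w_V\|^2\|w_E\|w_{1'}w_{2'}w_{3'}$ on the unit sphere is $1/108$.

In both cases, different clique numbers give minima separated by $\Omega(n^{-2})$. Take $1/\epsilon$ to be a sufficiently large polynomially bounded integer. Then (7) determines $\omega$ from an inverse polynomial approximation of $\mathrm{OPT}_r(X)$. By homogeneity, we may replace $X$ by the positive integer matrix $X/\epsilon$. This proves Theorem 1. ∎

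## Appendix B. Prescribing phases and forbidding entries

This appendix proves Theorem 2 for $\alpha\beta\ne1$ and Theorem 3 for $\alpha\beta\le0$.

Given positive integers $a_{ij}$ and multiples $c_{ij}\in[-1,1]$ of $2^{1-h}$, define

$$\bar D_{ij}(y)=\tfrac{1+c_{ij}}2D(a_{ij},y)+\tfrac{1-c_{ij}}2D(-a_{ij},y),\qquad \bar v=\inf_{u,v}\sum_{ij}\bar D_{ij}(u_iv_j).$$

Assume that the dimensions of the array, the $a_{ij}$ and $2^h$ are all $O^*(1)$.

**Lemma 2.** *For each sufficiently large power $L$ of $2^h$, one can construct a real matrix $X$ in time $O^*(\mathrm{poly}(L))$ such that, over $\mathbb R$ or $\mathbb C$,*

$$\mathrm{OPT}_1(X)/L^2=\bar v+O^*(L^{-1/4}).$$

*Proof.* Let $\mathbb F$ be the field with $2^h$ elements, and write $L=|\mathbb F|^d$. Choose $\psi_{ij}:\mathbb F\to\{\pm1\}$ with mean $c_{ij}$, and put $S_{ij}=[\psi_{ij}(k\cdot l)]_{k,l\in\mathbb F^d}$. For a non-trivial additive character $\chi$, the matrix $[\chi(k\cdot l)]$ is a Hadamard matrix. Fourier expansion therefore gives $\|S_{ij}-c_{ij}J\|_{2\to2}\le2^h\sqrt L$.

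Let $X$ have blocks $a_{ij}S_{ij}$, and let $R$ have blocks $a_{ij}^\alpha(S_{ij}-c_{ij}J)$. Write $Y^{(\beta)}=UV^T$. By (2), the actual and averaged losses on any rectangle differ in absolute value by $|\mathrm{Re}\,U^TRV|$, with $U$ and $V$ restricted to that rectangle. Here $\|R\|_{2\to2}=O^*(\sqrt L)$.

For the upper bound, repeat each coordinate of a nearly optimal pair $(u,v)$ exactly $L$ times. Since $\bar v=O^*(1)$, (3) gives $|u_iv_j|^\beta=O^*(1)$. The discrepancy is $O^*(L^{3/2})$.

For the lower bound, consider any $Y$ with loss $O^*(L^2)$. By (3), we can rescale so that $\|U\|_1=\|V\|_1=O^*(L)$. Discard the $O^*(L^{3/4})$ rows and columns where $|U_k|$ or $|V_l|$ exceeds $L^{1/4}$. This cannot increase the loss.

On the remaining rectangle, $\|U\|_2\|V\|_2=O^*(L^{5/4})$, so the discrepancy is $O^*(L^{7/4})$. Every choice of one remaining row and one remaining column from each group has averaged loss at least $\bar v$. Averaging over these choices shows that the rectangle has averaged loss at least $(L-O^*(L^{3/4}))^2\bar v$. ∎

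**Signed data with $\alpha\beta<1$.** For small $\kappa$, differentiation shows that $f(t)+(1-\kappa)e^{\beta t}$ has the unique minimizer

$$e^t=[1-\alpha\beta(1-\kappa)]^{1/\alpha},$$

understood as a limit if $\alpha=0$. This is the centroid modulus of [7, Theorem 1]. Let $\rho>0$ be its value at $\kappa=0$. The minimum is $\mu_0-\kappa\rho^\beta+O(\kappa^2)$ for a constant $\mu_0$, and the value at $e^t=\rho$ is exactly $\mu_0-\kappa\rho^\beta$.

Take $a_{ij}=1$ and $c_{ij}=\eta B_{ij}$, where $\eta=2^{1-h}$ and $B$ is an $n\times n$ positive semidefinite integer matrix with entries $O^*(1)$. Minimizing each modulus separately gives a lower bound on $\bar v$. Using the common modulus $\rho$ gives an upper bound. Together they yield

$$\bar v=n^2\mu_0-\eta\rho^\beta\max_{|z_i|=1}z^HBz+O^*(\eta^2). \tag{8}$$

The row and column phases can be identified here by Cauchy-Schwarz.

Consider an instance of monotone one-in-three SAT [23] with $m$ clauses. Let $M$ have one row $z\mapsto z_0+z_i+z_j+z_k$ for each clause. Put $B=4mI-M^TM$, which is positive semidefinite because $\|M\|_F^2=4m$. A sign vector with $Mz=0$ exists exactly when the instance is satisfiable.

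Complex phases do not help. For unimodular entries with $\Sigma=z_0+z_i+z_j+z_k$,

$$(z_0+z_i)(z_0+z_j)(z_0+z_k)=z_0^2\Sigma+z_0z_iz_jz_k\bar\Sigma.$$

If every clause has $|\Sigma|\le(4m)^{-3}$, its four entries therefore split into two pairs whose sums have modulus at most $1/(2m)$. A random line through the origin fails to separate such a pair with probability at most $1/(4m)$. Some line separates all $2m$ pairs, and its two sides define a satisfying sign vector.

An unsatisfiable instance consequently has $\|Mz\|^2\ge(4m)^{-6}$ for every unimodular $z$. Choosing $1/\eta$ and then $L$ polynomially large in (8) and Lemma 2 proves hardness.

**Forbidden entries.** The next lemma adapts the biclique argument of [10]. Let $\beta,s>0$ and $d=D(1,0)=1/(\beta s)$. Consider a bipartite graph whose largest biclique has $b$ edges. Computing $b$ is NP-hard [24].

**Lemma 3.** *Give each edge the loss $D(1,y)$. Give each non-edge a loss $g$ satisfying $g\ge g(0)-\tau$ everywhere and $g(y)\ge g(0)+1/\tau$ for $|y|\ge\tau$. Let $v_0$ be the total loss at $Y=0$. If $\tau$ is below a suitable inverse polynomial, the infimum over rank-one $Y$ lies in $[v_0-db-d/4,\ v_0-db]$.*

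*Proof.* The indicator of a largest biclique gives the upper bound.

Suppose that $Y$ has loss at most $v_0$. No term can exceed its value at zero by more than $O^*(1)$. Hence $|y_{ij}|<\tau$ on non-edges, and (3) bounds all entries by some $K=O^*(1)$.

Let $S$ and $T$ be the sets of rows and columns containing an entry of modulus above $\sqrt{K\tau}$. The identity $y_{ij}y_{i'j'}=y_{ij'}y_{i'j}$ gives $|y_{ij}|>\tau$ on $S\times T$. This rectangle is therefore a biclique, and it saves at most $db$.

Outside the rectangle, $|y_{ij}|\le\sqrt{K\tau}$. Near zero, $|D(1,y)-d|=O(|y|^{\min(\beta,s)/2})$. The remaining entries thus save at most $d/4$ for small $\tau$. ∎

**Signed data with $\alpha\beta>1$.** By inversion, assume $\alpha,\beta>0$. Use $(a_{ij},c_{ij})=(1,1)$ on edges and $(a,0)$ on non-edges. The latter have averaged loss

$$g(y)=g(0)+\frac{|y|^s}{\alpha s}+\Big(1-\frac1{\alpha\beta}\Big)a^\alpha|y|^\beta.$$

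A polynomially large $a$ meets the assumptions of Lemma 3, and Lemma 2 completes the reduction.

**Non-negative data with $\alpha\beta\le0$ and $|\alpha|<|\beta|$.** By inversion, assume $-\beta<\alpha\le0$. Put $1$ on edges and a small $a\in(0,\tau)$ on non-edges. Then $g=D(a,\cdot)\ge0$ and $g(0)=da^s$. For $y\ge\tau$,

$$g(y)\ge a^sf(\log(\tau/a))\ge\begin{cases}a^\alpha\tau^\beta/c'-a^s,&\alpha<0,\\ \tau^\beta\big(\beta\log(\tau/a)-1\big)/\beta^2,&\alpha=0.\end{cases}$$

Lemma 3 applies with $a$ inverse polynomial in the first case and with $a=2^{-\mathrm{poly}}$ in the second. Both inputs have polynomial length. ∎

## Appendix C. Gram matrices and the hyperbola $\alpha\beta=1$

Suppose that (4) holds. Let $\kappa$ be a random element of a Hilbert space with $\|\kappa\|\le3$, and put

$$\Gamma=\sup_{\|F\|\le1}\mathbb E|\langle\kappa,F\rangle|^q.$$

If $\mathbb K=\mathbb R_+$, assume that inner products between copies of $\kappa$ are positive.

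**Lemma 4.** *If the rank-one problem is tractable, then $\Gamma$ can be estimated within $\delta$, with probability $0.9$ and in time $\mathrm{poly}(1/\delta)$, from the Gram matrix of $N=O(\delta^{-2})$ independent copies of $\kappa$.*

*Proof.* The Gram matrix is $A=\Xi\Xi^*$, where $\Xi F=(\langle\kappa_k,F\rangle)_k$. Since $p$ and $q$ are conjugate, $\|A\|_{p\to q}=\|\Xi\|_{2\to q}^2$. Hence

$$\frac1N\|A\|_{p\to q}^{q/2}=\sup_{\|F\|\le1}\frac1N\sum_k|\langle\kappa_k,F\rangle|^q.$$

The map $z\mapsto|z|^q$ is Lipschitz on $|z|\le3$. Symmetrization and contraction [25] bound the expected distance of this supremum from $\Gamma$ by

$$O(1/N)\,\mathbb E\Big\|\sum_k\pm\kappa_k\Big\|=O(N^{-1/2}),$$

with independent random signs.

Apply Markov's inequality, and recover $\|A\|_{p\to q}^q$ within $1$ from (4), using $X=A^{(1/\alpha)}$. Rounding $X$ to non-zero rationals with $O(\log N)$ bits changes $A$ by an arbitrarily small inverse power of $N$, which is negligible. ∎

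Now let $\alpha\beta=1$ and $\alpha\ne\pm1$. By inversion, assume $\alpha>0$, so that $q=1+\beta^2\ne2$. Embeddings of Euclidean space into $\ell_q$ are also used for norm lower bounds in [18].

Take $B=A_G$ if $q>2$, and $B=J-A_G$ if $q<2$. For every ordered pair with $B_{ij}=1$, list the Hermitian matrix of the form $\mathrm{Re}(w_i\bar w_j)$. Over $\mathbb C$, also list that of $\mathrm{Im}(w_i\bar w_j)$. Let $\ell$ be the length of the list.

Draw $M$ uniformly from the list and $\xi$ uniformly from the unit sphere of $\mathbb K^n$. Put $\kappa=(I\pm\eta M)^{1/2}\xi$, with an independent uniform sign. For a unit vector $w$,

$$\mathbb E|\langle\kappa,w\rangle|^q=c_n\,\mathbb E(1\pm\eta w^HMw)^{q/2}=c_n\Big[1+\frac{q(q-2)\eta^2}{8\ell}\sum_{ij}B_{ij}|w_i|^2|w_j|^2+O(\eta^4)\Big].$$

The constant $c_n=\mathbb E|\xi_1|^q\ge n^{-q}$ is explicit. For a small inverse polynomial $\eta$, (1) shows that an inverse polynomial approximation of $\Gamma$ determines $\omega$. Lemma 4 completes the proof of Theorem 2. ∎

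## Appendix D. Positive matrices and Gaussian extremizers

It remains to prove Theorem 3 for $\alpha\beta>0$. By inversion, assume $0<\alpha<\beta$, so that $p<2<q$.

Put $v=q-p$ and $k(x)=e^{-|x|^2/(2v)}$ on $\mathbb R^m$. Write $k=g*g$ with $g$ a positive Gaussian. The space $\mathcal H=\{g*\varphi:\varphi\in L^2\}$, with norm $\|\varphi\|_2$, has reproducing kernel $k(x-y)$. Define

$$\Lambda(V)=\sup_{\|F\|_{\mathcal H}\le1}\int e^V|F|^q.$$

A non-negative maximizer satisfies the stationarity equation

$$\Lambda(V)F=k*h,\qquad h=e^VF^{q-1}. \tag{9}$$

By the sharp Young inequality [26], $\|g*\varphi\|_q/\|\varphi\|_2$ is maximized by an isotropic Gaussian $\varphi$. Equation (9) then forces $F$ to have variance $q$. Thus, for every $z\in\mathbb R^m$, there is a maximizer $F_z$ for $V=0$ such that $F_z^q/\Lambda(0)$ is the density of $N(z,I)$. Moreover, $\Lambda(0)=\lambda^m$ for an explicit constant $\lambda>0$.

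We show that a weak potential selects among these translates. Related approximations by Gaussian mixtures for the logarithmic Sobolev inequality appear in [27].

**Lemma 5.** *Let $\Psi(x)=\sum_\nu c_\nu e^{\mathrm i\nu\cdot x}$ be a real trigonometric polynomial with $|\nu|=O(1)$ and $\sum|c_\nu|\le\mathrm{poly}(m)$. For $0<\eta\le1$, set*

$$W(x)=\sum_\nu c_\nu e^{|\nu|^2/2}e^{\mathrm i\nu\cdot x},\qquad V(x)=\eta\Big(W(x)-\frac{|x|^2}{200m}\Big).$$

*Then $\log(\Lambda(V)/\Lambda(0))\le\eta\big(\sup\Psi+O^*(\sqrt\eta)\big)$.*

*Proof.* The unit ball of $\mathcal H$ is weakly compact, and its elements satisfy $|F|\le1$. Weak convergence implies pointwise convergence, and $e^V$ is integrable. A maximizer therefore exists. Replacing $\varphi$ by $|\varphi|$ makes it positive, and it satisfies (9).

Let $(\xi,\xi')$ have joint density proportional to $h(x)k(x-y)h(y)$. By (9), both marginals have density $u=e^VF^q/\Lambda(V)$. Jensen's inequality gives

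$$\Lambda(0)\ge\int F^q=\Lambda(V)\,\mathbb Ee^{-V(\xi)}\ge\Lambda(V)e^{-\eta\mathbb EW(\xi)}. \tag{10}$$

It suffices to bound $\mathbb EW(\xi)$.

The integrations by parts below are justified as follows. Both $u$ and $h$ have Gaussian tails, and (9) gives $F(x)\ge ce^{-|x|^2/v}$ for some $c>0$. The conditional moments of $\xi'$ given $\xi=x$ therefore grow at most polynomially in $|x|$. So do the derivatives of $\log F$.

Differentiating the two factors of the convolution (9) in turn gives

$$\nabla\log F(x)=\frac1v\mathbb E[\xi'-x\mid\xi=x]=\mathbb E[\nabla\log h(\xi')\mid\xi=x]. \tag{11}$$

Define

$$T(x)=x+q\nabla\log F(x)=x+\nabla\log u(x)-\nabla V(x),$$

$$S(x)=x+p\nabla\log h(x)=T(x)+p\nabla V(x).$$

Since $v+p=q$, (11) says that $T(\xi)=\mathbb E[S(\xi')\mid\xi]$. Therefore

$$\mathbb E|S(\xi')-T(\xi)|^2=\mathbb E|S(\xi)|^2-\mathbb E|T(\xi)|^2.$$

Expand the right side and use $\mathbb E[\nabla\log u\cdot\nabla V]=-\mathbb E\Delta V$. This gives

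$$\mathbb E|S(\xi')-T(\xi)|^2+p(2-p)\,\mathbb E|\nabla V|^2=2p\,\mathbb E[\xi\cdot\nabla V-\Delta V]\le O^*(\eta). \tag{12}$$

The last bound holds because the quadratic part of $V$ makes $x\cdot\nabla V\le O^*(\eta)$ for every $x$.

Symmetry of the joint law, (11) and integration by parts also give

$$\mathbb E|\xi-\xi'|^2=-2v\,\mathbb E[\xi\cdot\nabla\log F]=\frac{2v}{q}\big(m+\mathbb E[\xi\cdot\nabla V]\big)=O^*(1).$$

Differentiating the conditional expectation yields $\nabla T(x)=v^{-1}\mathrm{Cov}(S(\xi'),\xi'\mid\xi=x)$. By Cauchy-Schwarz, (12) and $p<2$,

$$\mathbb E\|\nabla T(\xi)\|+\mathbb E|\nabla V(\xi)|=O^*(\sqrt\eta). \tag{13}$$

Fix a frequency $\nu$. For $0\le\tau\le1$, put

$$\chi_\tau(x)=e^{\mathrm i\nu\cdot((1-\tau)T(x)+\tau x)},\qquad H(\tau)=e^{\tau^2|\nu|^2/2}\,\mathbb E\chi_\tau(\xi).$$

Use $x-T=-\nabla\log u+\nabla V$ and integrate by parts. The terms in $\tau|\nu|^2$ cancel, leaving

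$$H'(\tau)=e^{\tau^2|\nu|^2/2}\,\mathbb E\Big[\big(\mathrm i\nu\cdot\nabla V-(1-\tau)\nu^T(\nabla T)\nu\big)\chi_\tau\Big].$$

By (13), $|H(1)-H(0)|=O^*(\sqrt\eta)$. Summing with the coefficients $c_\nu$ gives

$$\mathbb EW(\xi)=\mathbb E\Psi(T(\xi))+O^*(\sqrt\eta).$$

Together with (10), this proves the lemma. ∎

**Encoding a formula.** Fix an integer $b$. Take a 3-SAT formula with $n=mb$ variables, padding if necessary, and divide its variables into $m$ blocks of $b$. For $a=0,\dots,2^b-1$, let

$$\psi_a(t)=\Big|2^{-b}\sum_{j=0}^{2^b-1}e^{\mathrm ij(t-2\pi a/2^b)}\Big|^2.$$

These functions are non-negative, sum to one, and satisfy $\psi_a(2\pi a/2^b)=1$.

Let $\Psi(x)$ be the expected number of satisfied clauses when block $i$ independently takes the value $a$ with probability $\psi_a(x_i)$. Its maximum is the largest number of simultaneously satisfiable clauses, and it is attained at some $z\in[0,2\pi]^m$. Each clause involves at most three coordinates, so Lemma 5 applies, with constants depending on $b$.

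Choose $\eta$ inverse polynomial in $m$ so that $V\le1$ and the term $O^*(\sqrt\eta)$ in Lemma 5 is at most $1/4$. Let $\mathcal B$ be the centered ball of radius $10\sqrt m$. Define $\Lambda_{\mathcal B}$ as $\Lambda(V)$, with the integral restricted to $\mathcal B$.

For a standard Gaussian vector $\zeta$,

$$\mathbb EW(z+\zeta)=\Psi(z),\qquad \mathbb E|z+\zeta|^2\le41m,\qquad \Pr(z+\zeta\notin\mathcal B)\le e^{-2m}.$$

Testing with $F_z$ and using Jensen's inequality gives the left bound below. Lemma 5 gives the right bound:

$$e^{\eta(\max\Psi-1/4)}-e^{1-2m}\le\frac{\Lambda_{\mathcal B}}{\lambda^m}\le e^{\eta(\max\Psi+1/4)}.$$

For large $m$, an estimate of $\Lambda_{\mathcal B}/\lambda^m$ within $\eta/10$ therefore determines the integer $\max\Psi$.

Finally, draw $x$ uniformly from $\mathcal B$ and put $\kappa=e^{V(x)/q}k(\cdot-x)$. Then $\|\kappa\|\le3$ and $\Gamma=\Lambda_{\mathcal B}/\mathrm{vol}(\mathcal B)$. The Gram entries

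$$e^{(V(x_i)+V(x_j))/q}\,k(x_i-x_j)$$

are positive and can be computed to the required precision in polynomial time.

Since $\mathrm{vol}(\mathcal B)\le(200\pi e)^{m/2}$, accuracy $\delta=C_0^{-m}$ in Lemma 4 suffices for all large $m$. The constant $C_0$ depends only on $q$, and not on $b$.

A tractable rank-one problem would thus decide 3-SAT with bounded error in time $2^{O(n/b)}\mathrm{poly}(n)$, with a constant in the exponent that is independent of $b$. Since $b$ is arbitrary, this contradicts rETH and completes the proof of Theorem 3. ∎
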